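# Tight Round Complexity of Max-Norm Quantization for Decentralized Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to solve strongly convex-strongly concave saddle point problems over a network when every message passes through the $b$-bit max-norm quantizer. Sharma, Narayanan and Balamurugan analyse this quantizer through its variance, which for fixed $b$ gives bounds polynomial in the dimension $d$. Their experiments favour $b=1+\log_2\sqrt d$. We prove that on rings, tori and complete graphs, for $b\ge2$ and polynomially large $d$, the optimal number of rounds for linear-span methods is
$$\Theta\Big(\kappa_f\Big(\sqrt{\kappa_g}+\frac{\log d}{b}\Big)\log\frac1\epsilon\Big),$$
where $\kappa_f$ and $\kappa_g$ are the condition numbers of the objective and the graph, and $\epsilon$ is the accuracy. The costs of the network and of quantization therefore add. For ternary messages ($b=1$) the quantization term jumps to $\log^2d$. On a fixed network, even the best fixed-point encoder with linear decoding needs $\Theta(\log d/\log\log d)$ rounds as $d$ grows.

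## 1 Introduction

Consider $m\ge2$ nodes, joined by a connected undirected graph $\mathcal G$, that must solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1m\sum_{i=1}^m f_i(x,y)+g(x)-r(y).\tag{SPP}$$
Here $\mathcal X,\mathcal Y\subset\mathbb R^d$ are convex and compact, $f_i:\mathcal X\times\mathcal Y\to\mathbb R$ is private to node $i$, and $g,r$ are convex and known to all nodes.

Sharma, Narayanan and Balamurugan [1] solve (SPP) at a linear rate under any unbiased compressor with relative variance $\delta$. The compressor they use in practice, following [2], is
$$Q(u)=\|u\|_\infty\,2^{1-b}\operatorname{sign}(u)\cdot\Big\lfloor\frac{2^{b-1}|u|}{\|u\|_\infty}+U\Big\rfloor,\qquad Q(0)=0,\tag{1}$$
where $U$ is uniform on $[0,1)^d$ and all operations are entrywise. They bound $\delta\le d/4^b$, so their guarantee grows like $d^{3/2}$ for fixed $b$. They also report that convergence suffers once $b$ falls below $1+\log_2\sqrt d$.

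We ask how far momentum, error feedback or a better communication schedule can improve this. Known lower bounds for compressed optimization do not answer the question, because they choose a worst-case compressor with variance $\delta$. Their hard functions reveal one new coordinate at a time, and (1) transmits a single coordinate exactly.

**Our Contributions:**

1. On every graph, every linear-span method using (1) needs $\Omega(\kappa_f\frac{\log d}{b}\log\frac1\epsilon)$ rounds. For $b=1$ it needs $\Omega(\kappa_f\log^2d\,\log\frac1\epsilon)$ rounds (Theorem 4.2).
2. For $b\ge2$, a pipelined extragradient method matches this bound, with the diameter entering additively (Theorem 4.1). This gives the exact order of the complexity on the topologies tested in [1] (Corollary 4.3).
3. Other scales, clipping rules and rounding rules do not remove the dependence on $d$. On a fixed network, the best of them costs $\Theta(\log d/\log\log d)$ (Theorems 5.1 and 5.2).

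The lower bounds are the main results. The upper bounds combine classical ingredients, which are credited in Section 6.

**Notations:** We write $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1m\sum_iF_i$. The solution is $z^\star$. As in [1], $Q$ acts separately on the two parts of a pair. The norm $\|\cdot\|$ is Euclidean, $[t]_+=\max\{t,0\}$, and $\log$ is the natural logarithm.

The diameter of $\mathcal G$ is $D$. Its *separation* $\rho\ge1$ is the largest distance between two disjoint sets of $\lceil m/4\rceil$ nodes. For a weight matrix $W$, $\kappa_g$ is the ratio of the largest to the smallest positive eigenvalue of $I-W$.

**Paper Organization:** Section 2 describes the algorithm and Section 3 the assumptions. Section 4 treats the quantizer (1), and Section 5 treats general fixed-point encoders. Earlier work is discussed in Section 6. The proofs are in Appendices A–D.

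## 2 A Pipelined Extragradient Algorithm to Solve Problem (SPP)

One use of $Q$ may increase the Euclidean error. The following procedure nevertheless shrinks the max-norm error by a factor $\theta\le1/2$ in root mean square.

> **SEND($u$)** produces a vector $\hat u$ known to the sender and its neighbours.
>
> **(1).** If $b\ge2$, broadcast $\hat u=Q(u)$. Here $\theta=2^{1-b}$.
>
> **(2).** If $b=1$, start from $\hat u=0$. For $2\lceil\log_28d\rceil$ rounds, broadcast $Q(u-\hat u)$ and add half of it to $\hat u$. Here $\theta=1/2$.

Finishing an accurate transmission on each link before starting the next would multiply the delays of the network and the quantizer. Instead, each node passes on coarse information while the finer corrections are still arriving.

Fix a breadth-first spanning tree with root $o$, and put
$$N=9D+\Big\lceil\frac{3\log(256\kappa_f\sqrt{2d})}{\log(1/\theta)}\Big\rceil .$$
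Node $i$ keeps a residual $e^i$, and all nodes keep a common vector $G$. These start at zero and persist between calls.

> **AVERAGE($z$)**
>
> **(1).** Node $i$ adds $\frac1m(F_i(z)-F_i(z'))$ to $e^i$, where $z'$ is the argument of the previous call. In the first call it adds $\frac1mF_i(z)$.
>
> **(2).** Repeat $N$ times: all nodes $i\ne o$ run SEND($e^i$) simultaneously. Each result is subtracted from $e^i$ and added to the parent's residual.
>
> **(3).** Repeat $N$ times: the root runs SEND($e^o$) and subtracts the result from $e^o$. Meanwhile, and for $D$ further rounds, every other node rebroadcasts what it has just received from its parent.
>
> **(4).** Every node adds the root's $N$ results to $G$ and returns $G$.

Rebroadcasting is exact because $Q(Q(u))=Q(u)$. Hence all nodes hold the same $G$, and after each call
$$G+\sum_ie^i=F(z).\tag{2}$$

Let $\psi(z)=g(x)+r(y)$ on $\mathcal X\times\mathcal Y$, and $\psi=+\infty$ elsewhere.

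> **Algorithm 1: Pipelined Quantized Extragradient (PQEG)**
>
> **INPUT:** $z_0=0$ and $s=1/(4L)$.
>
> **for** $t=0$ **to** $T-1$, at every node:
>
> $\qquad\bar z_t=\operatorname{prox}_{s\psi}(z_t-s\,\mathrm{AVERAGE}(z_t))$
>
> $\qquad z_{t+1}=\operatorname{prox}_{s\psi}(z_t-s\,\mathrm{AVERAGE}(\bar z_t))$
>
> **RETURN:** $z_T$.

## 3 Assumptions

**Assumption 3.1.** Each $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and $F_i$ is $L$-Lipschitz. We put $\kappa_f=L/\mu$.

**Assumption 3.2.** The functions $g,r$ are convex and continuous. The starting point $0$ lies in $\mathcal X\times\mathcal Y$.

Our $L$ is within a factor of two of the constant in [1]. Let
$$R^2=\|z^\star\|^2+\Big(\frac1{mL}\sum_i\|F_i(0)\|\Big)^2 .$$
Outputs $z^1,\dots,z^m$ are *$\epsilon$-accurate* if $\frac1m\sum_iE\|z^i-z^\star\|^2\le\epsilon R^2$.

**Definition 3.3 (Span methods).** Node $i$ holds subspaces $S_i^x,S_i^y\subset\mathbb R^d$, initially $\{0\}$. Before, between and after the rounds, it may enlarge them any finite number of times by adding:

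- the partial gradients of $f_i$ at a point of $(S_i^x\cap\mathcal X)\times(S_i^y\cap\mathcal Y)$;
- the two parts of $\operatorname{prox}_{s\psi}(u)$, for any $s>0$ and $u\in S_i^x\times S_i^y$.

In a round, each node chooses $u\in S_i^x\times S_i^y$ and broadcasts $Q(u)$, using fresh independent rounding variables. The two parts of the message join the subspaces of the sender and its neighbours. Each node's output lies in its own subspaces.

All choices may be random and may depend on the whole problem and the whole past. They may not depend on rounding variables not yet used.

This class contains PQEG and the algorithm C-DPSVRG of [1] started at the origin. It allows arbitrary momentum, gradient tracking, difference compression, error feedback and gossip schedules. Gradients are evaluated only on $\mathcal X\times\mathcal Y$, which is the domain of $f_i$ in [1]. Our lower bounds use this restriction.

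The lower bounds are proved in the following range. Below, $C$ is a sufficiently large absolute constant and $c>0$ is a sufficiently small one. We have not optimized them.

**Assumption 3.4.** $\kappa_f\ge C$, $\ \epsilon\le1/100$, and $d\ge(m+\kappa_f\log\frac1\epsilon)^C$.

## 4 Max-Norm Quantization Setting

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, PQEG with $T=\lceil8\kappa_f\log\frac1\epsilon\rceil$ is $\epsilon$-accurate. It evaluates each $F_i$ at $2T$ points. For $d\ge2$, its number of rounds is*
$$O\Big(T\Big(D+\frac{\log(d\kappa_f)}{b}\Big)\Big)\ \text{ if }b\ge2,\qquad O\big(T\,(D+\log(d\kappa_f))\log d\big)\ \text{ if }b=1.$$

The proof is in Appendix A. The next result shows that the dependence on $d$ and $b$ cannot be improved.

**Theorem 4.2.** *Let Assumption 3.4 hold. For every connected graph and every $b\ge1$, there is a problem satisfying Assumptions 3.1 and 3.2, with $g=r=0$, on which every span method needs at least*
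$$c\,\kappa_f\Big(\rho+\frac{\log d}{b-1+1/\log d}\Big)\log\frac1\epsilon$$
*rounds to be $\epsilon$-accurate.*

The proof is in Appendices B and C. Two groups of nodes must pass $\Theta(\kappa_f\log\frac1\epsilon)$ successive vectors to each other, and each vector is spread evenly over many coordinates. A node obtains such a vector only together with a *mask*, whose Euclidean norm is negligible but whose entries are much larger.

The mask sets the scale of $Q$, so almost all of the useful entries are rounded to zero. A node can cancel a mask entry only after transmitting it. The mask entries decrease geometrically, and the node must therefore remove them one scale per round.

Rings, two-dimensional tori and complete graphs with uniform weights satisfy $\rho\asymp D\asymp\sqrt{\kappa_g}$. Combining the two theorems gives the following.

**Corollary 4.3.** *Let Assumption 3.4 hold. On these graphs, for $b\ge2$, the optimal worst-case number of rounds for span methods is*
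$$\Theta\Big(\kappa_f\Big(\sqrt{\kappa_g}+\frac{\log d}b\Big)\log\frac1\epsilon\Big).$$
*For $b=1$ it is $\Theta(\kappa_f\log^2d\,\log\frac1\epsilon)$ on every graph with $D=O(\log d)$.*

Thus $b\ge2$ bits attain the uncompressed rate exactly when $b=\Omega(\log d/\sqrt{\kappa_g})$. On a complete graph, the order $b\asymp\log d$ suggested in [1] is necessary for every span method. On a ring with at least $\log d$ nodes, $b=2$ suffices.

Apart from its scale, a message takes $\Theta(bd)$ bits. Using $b=2$ in place of $b\asymp\log d$ therefore reduces the optimal value of (rounds) $\times$ (message size) by a factor of order $\min\{\sqrt{\kappa_g},\log d\}$.

## 5 General Fixed-Point Setting

The mask exploits the way in which (1) chooses its scale, so one might hope that clipping or a better encoder removes the logarithm. To examine this, we let the sender choose any vector on a $b$-bit grid.

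A *fixed-point method* is defined as in Definition 3.3, with one change. Each part of a message may be any real multiple of an integer vector with entries in $[-2^{b-1},2^{b-1}]$. The only condition is that it vanishes on every coordinate where the sender's whole subspace vanishes. This covers sign compression, clipping, and sparsification followed by uniform quantization, with any scale and any rounding.

**Theorem 5.1.** *Let Assumption 3.4 hold. For every connected graph and every $b\ge1$, there is a problem satisfying Assumptions 3.1 and 3.2 on which every fixed-point method needs at least*
$$\frac cm\,\kappa_f\,\frac{\log d}{b+\log(\kappa_f\log d)}\,\log\frac1\epsilon$$
*rounds to be $\epsilon$-accurate.*

The $\log\log d$ in the denominator cannot be removed.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, for $d\ge16$ and $\epsilon\le1/2$, a deterministic fixed-point method with $b=1$ is $\epsilon$-accurate after*
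$$O\Big(\kappa_f(D+\log\kappa_f)\,\frac{\log d}{\log\log d}\,\log\frac1\epsilon\Big)$$
*rounds.*

Both proofs are in Appendix D. With all other parameters fixed, ternary messages cost $\Theta(\log^2d)$ rounds under the rule (1), and $\Theta(\log d/\log\log d)$ rounds under the best rule.

## 6 Related Work

| Result | Messages | Rounds, divided by $\log\frac1\epsilon$ |
|---|---|---|
| Kovalev et al. [3] | exact | $\Theta(\kappa_f\sqrt{\kappa_g})$ |
| C-DPSVRG [1] | (1), $b=2$ | $O(d^{3/2}\kappa_f^2\kappa_g)$ |
| C-DPSVRG [1] | (1), $b=1+\log_2\sqrt d$ | $O(\kappa_f^2\kappa_g)$ |
| **Corollary 4.3** | (1), $b\ge2$ | $\Theta(\kappa_f(\sqrt{\kappa_g}+\frac{\log d}b))$ |
| **Corollary 4.3** | (1), $b=1$ | $\Theta(\kappa_f\log^2d)$ |

*Table 1: Round complexity with exact local gradients. The last two rows hold under the conditions of Corollary 4.3.*

**Compressed optimization:** The guarantees of [1, 2], and of later methods such as CEDAS [4] and CED-EF [5], describe a compressor by a single variance or contraction parameter. The closest lower bounds are those of Huang et al. [6] and He et al. [7], who take the worst compressor with a given parameter. We know of no earlier dimension-dependent lower bound on rounds for (1), whose case $b=1$ is TernGrad [8].

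Achieving linear convergence with $O(\log d)$ bits per coordinate and iteration goes back to Tsitsiklis and Luo [9]. Repeated compression of residuals is used in [6]. Our outer loop is the extragradient method [10], and our pipeline follows the most-significant-digit-first principle of on-line arithmetic [11].

Variable-length codes [12] and Kashin representations [13] achieve constant $\delta$ with $O(1)$ bits per coordinate. They lie outside both of our classes. Our results show that some step of this kind is needed.

**Analysis techniques:** Splitting a chain between two distant groups is due to Arjevani and Shamir [14] and Scaman et al. [15]. It gives the network term, as in [3]. Chains with thresholds appear in [16], and our links are Rockafellar's augmented Lagrangian terms [17].

The harm that outliers do to max-norm quantization is well known empirically [18]. Lemma D.1 is a variant of Goemans' bound on geometrically decreasing subset sums, reported in [19]. Lemma D.2 adapts the coin-weighing constructions of Lindström [20] and Bshouty [21]. What is new here is the use of masks and branching gates to make the quantization delay recur throughout the optimization.

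## 7 Conclusion

For the quantizer and the topologies of [1], the optimal round complexity of span methods is the sum of a network term and a term $(\log d)/b$, multiplied by $\kappa_f\log\frac1\epsilon$.

Three gaps remain. Our bounds do not match on graphs whose diameter greatly exceeds $\rho+(\log d)/b$. For $b=1$ they do not match when $D\gg\log d$. Finally, Theorems 5.1 and 5.2 match in $d$, but not in $m$ or in logarithmic factors of $\kappa_f$.

## A Proof of Theorem 4.1

For a random vector $u$, write $|u|_p=(E\|u\|_p^2)^{1/2}$. Put $\eta=1/(64\kappa_f)$.

**Lemma A.1.** *We have $Q(Q(u))=Q(u)$. SEND satisfies $|u-\hat u|_\infty\le\theta|u|_\infty$, and hence $|\hat u|_\infty\le2|u|_\infty$.*

*Proof.* The quantizer preserves the largest entry and fixes every point of its own grid. This gives the first claim. For $b\ge2$, every rounding error is at most the grid step $2^{1-b}\|u\|_\infty$.

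Let $b=1$, and let $M$ be the initial max-norm of the residual $u-\hat u$. In one round, an entry rounded to zero is unchanged, and any other entry ends with magnitude at most $M/2$. An entry larger than $M/2$ is rounded to zero with probability below $1/2$.

There are $2d$ entries. After $\lceil\log_28d\rceil$ rounds, one of them exceeds $M/2$ with probability at most $1/4$. The expected squared max-norm is then at most $M^2/2$. Applying this twice gives $\theta=1/2$. ∎

**Lemma A.2.** *Steps (2) and (3) of AVERAGE multiply $\Sigma=\sum_i|e^i|_2$ by at most $\eta$.*

*Proof.* Let $\Sigma$ denote the value before step (2). Put $\beta=4/\theta\le\theta^{-3}$ and
$$\Phi=\sum_{i\ne o}\beta^{\operatorname{depth}(i)}|e^i|_\infty .$$
By Lemma A.1, one repetition of step (2) multiplies $\Phi$ by at most $\theta+2/\beta=3\theta/2\le\theta^{1/3}$. Initially $\Phi\le\theta^{-3D}\Sigma$. Hence, after step (2),
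$$\sum_{i\ne o}|e^i|_2\le\sqrt{2d}\,\theta^{N/3-3D}\Sigma\le\eta\Sigma/4 .$$
Step (2) conserves $\sum_ie^i$, so at this point $|e^o|_2\le2\Sigma$. Step (3) reduces $|e^o|_2$ to at most $2\sqrt{2d}\,\theta^N\Sigma\le\eta\Sigma/2$. ∎

**One exact step.** Let $\bar z$ and $z^+$ be obtained from $z$ using exact values of $F$. The definition of the proximal map and strong monotonicity give
$$\begin{aligned}
\langle z-sF(\bar z)-z^+,\,z^\star-z^+\rangle&\le s(\psi(z^\star)-\psi(z^+)),\\
\langle z-sF(z)-\bar z,\,z^+-\bar z\rangle&\le s(\psi(z^+)-\psi(\bar z)),\\
\mu\|\bar z-z^\star\|^2&\le\langle F(\bar z),\bar z-z^\star\rangle+\psi(\bar z)-\psi(z^\star).
\end{aligned}$$
Add the first two inequalities and $s$ times the third. The Lipschitz bound then yields
$$\|z^+-z^\star\|^2\le\|z-z^\star\|^2-(1-s^2L^2)\|z-\bar z\|^2-2s\mu\|\bar z-z^\star\|^2\le(1-s\mu)\|z-z^\star\|^2 .$$

**The inexact steps.** Let $\Delta_t=|z_t-z^\star|_2$ and $\bar\Delta_t=|\bar z_t-z^\star|_2$. Let $\xi_t$ and $\bar\xi_t$ be the values of $\Sigma/L$ after the calls at $z_t$ and $\bar z_t$. Equation (2), nonexpansiveness of the proximal map and Lemma A.2 give
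$$\bar\Delta_t\le\tfrac54\Delta_t+\tfrac14\xi_t,\qquad \Delta_{t+1}\le\big(1-\tfrac1{8\kappa_f}\big)\Delta_t+\tfrac1{16}\xi_t+\tfrac14\bar\xi_t,$$
$$\bar\xi_t\le\eta(\xi_t+\Delta_t+\bar\Delta_t),\qquad \xi_{t+1}\le\eta(\bar\xi_t+\bar\Delta_t+\Delta_{t+1}).$$

Put $R_t=(1-\frac1{16\kappa_f})^tR$. We claim that $\Delta_t\le R_t$ and $\xi_t\le R_t/(8\kappa_f)$. This holds at $t=0$, since $\xi_0\le\eta R$. If it holds at $t$, then in turn
$$\bar\Delta_t\le2R_t,\qquad\bar\xi_t\le4\eta R_t,\qquad\Delta_{t+1}\le R_{t+1},\qquad\xi_{t+1}\le4\eta R_t\le\frac{R_{t+1}}{8\kappa_f}.$$
Thus $\Delta_T^2\le\epsilon R^2$. Each of the $2T$ calls takes $2N$ consecutive runs of SEND and $D$ further rounds, which gives the stated counts. ∎

## B A Family of Hard Problems

**Parameters setting.** Put $\lambda=(L-\mu)/20$, $a=\mu/\lambda$ and $q=1-2a$. Assumption 3.4 gives $a\le1/4$. Let $J$ be the largest integer with $q^{2J}>10\epsilon$, and let $K=2J$. Using $2a\le\log(1/q)\le4a$ and $\epsilon\le1/100$, we obtain
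$$q^{2J}\le\frac12,\qquad\frac{\log(1/\epsilon)}{32a}\le J\le\frac{\log(1/\epsilon)}{4a}.\tag{3}$$

**Gates.** For $j=1,\dots,K$, level $j$ is a finite set $\Gamma_j$ of *gates*. We require $|\Gamma_1|=1$ and put $\omega_j=|\Gamma_j|^{-1/2}$. Choose two disjoint sets of $\lceil m/4\rceil$ nodes at distance $\rho$. The nodes of the first set *own* all gates on odd levels, and those of the second own all gates on even levels.

Each gate $w\in\Gamma_j$ has its own dual coordinate $y_w$ and its own block $B_w$ of primal coordinates. It also has the following vectors.

- Its *output* $v_w$ is a unit vector supported in $B_w$. We write $V_j=\omega_j\sum_{w\in\Gamma_j}v_w$.
- Its *input* $u_w$ is zero if $j=1$. For $j\ge2$, the inputs of level $j$ are orthonormal, are supported within the support of $V_{j-1}$, and satisfy $\omega_j\sum_{w\in\Gamma_j}u_w=V_{j-1}$.
- For each owner $i$ it has a *mask* $s_{w,i}$ with $\|s_{w,i}\|\le a$. These masks are either all equal, or have equal norms and disjoint supports. Their average is $\bar s_w$.

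Masks of different gates have disjoint supports, which avoid the supports of all outputs. A block $B_w$ of level $j$ may contain either the masks of $w$, or those of at most $|\Gamma_{j+1}|/|\Gamma_j|$ gates of level $j+1$. Every nonzero mask is placed in one of these ways.

Let $\lambda'=\lambda m/\lceil m/4\rceil\le4\lambda$, and define
$$f_i(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+\frac{\lambda'}2\sum_{w\text{ owned by }i}\Big(\big[y_w+\langle u_w-v_w-s_{w,i},x\rangle-\tau_w\big]_+^2-y_w^2\Big).\tag{4}$$
The set $\mathcal X$ imposes $\|x_{B_w}\|\le3q^j\omega_j$ for each $w\in\Gamma_j$. All dual coordinates, and any unused primal coordinates, are confined to $[-1,1]$. We take $g=r=0$.

**Lemma B.1.** *The functions (4) satisfy Assumption 3.1. The thresholds can be chosen so that:*

1. *$\tau_w\ge2aq^{j-1}\omega_j$ for all $w\in\Gamma_j$ with $j\ge2$;*
2. *every $z$ vanishing on the blocks of levels above $J$ has $\|z-z^\star\|^2>2\epsilon R^2$.*

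*Proof.* Each summand in (4) is convex in $x$ and concave in $y$. The linear forms in the brackets of one node are mutually orthogonal, and each has squared norm at most $4$. So $F_i$ has Lipschitz constant at most $\mu+5\lambda'\le L$.

Put $\pi_j=q^j-q^{K+1}$, so that $\pi_{K+1}=0$ and $\pi_j-\pi_{j+1}=2aq^j$. Define
$$x^\star=\sum_{j=1}^K\sum_{w\in\Gamma_j}\omega_j\Big(2q^jv_w+\frac{\pi_j}a\bar s_w\Big),\qquad y_w^\star=\frac{\omega_j\pi_j}{1+a}.$$
A block of level $j$ has squared norm at most $5q^{2j}\omega_j^2$, so this point is feasible.

For every owner $i$ we have $\langle s_{w,i},\bar s_w\rangle=\|\bar s_w\|^2$. We may therefore choose $\tau_w$ so that every owner's bracket at $z^\star$ equals $\omega_j\pi_j$. The primal gradient of the average objective at $z^\star$ is then
$$\mu x^\star-\lambda\sum_j(\pi_j-\pi_{j+1})V_j-\lambda\sum_j\sum_{w\in\Gamma_j}\omega_j\pi_j\bar s_w=0 .$$
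Its derivative in $y_w$ is $\lambda\omega_j\pi_j-(\lambda+\mu)y^\star_w=0$. Hence $z^\star$ is the saddle point. For $j\ge2$,
$$\frac{\tau_w}{\omega_j}=2q^{j-1}-2q^j-\frac{a\pi_j}{1+a}-\frac{\pi_j\|\bar s_w\|^2}a\ge4aq^{j-1}-2aq^j\ge2aq^{j-1}.$$

For $j=1$ the term $2q^{j-1}$ is absent, and $|\tau_w|\le3q$. Only this gate is active at the origin, so $\frac1m\sum_i\|F_i(0)\|\le6q\lambda\le qL$. It follows that $R^2\le7q^2/(1-q^2)$.

Finally, by (3), a point as in part 2 has squared distance from $z^\star$ at least
$$\sum_{j=J+1}^{2J}4q^{2j}\ge\frac{2q^{2J}q^2}{1-q^2}>2\epsilon R^2.\qquad∎$$

**Firing.** *Phase* $t$ consists of the local operations after round $t$, and phase $0$ precedes the first round. We list the operations of each phase in any order consistent with each node's own order. A gate *fires* when an owner evaluates a gradient at a point where the gate's bracket is positive.

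Projection onto $\mathcal X$ rescales each block. Projections, messages and the unbracketed terms of (4) all preserve zero coordinates. Hence a coordinate stays zero in all subspaces until a gate whose bracket involves it fires. Also, a gate above level 1 cannot fire while all coordinates in its bracket are zero. Induction over the operations gives:

**(Z)** If level $j$ has a single gate, then until that gate fires, no higher gate fires and all blocks and dual coordinates of levels $j,\dots,K$ vanish everywhere.

## C Proof of Theorem 4.2

### C.1 The problem

Put
$$P=\lfloor d^{1/24}\rfloor,\qquad\gamma=\frac2{\log P},\qquad\Lambda=2^{b-1}e^\gamma,\qquad k=\Big\lfloor\frac{\log P}{\log\Lambda}\Big\rfloor .$$
By Assumption 3.4 and (3), $P\ge\max\{m,\kappa_f,K\}$. Also $k\le P$ and $\Lambda^k\le P$.

Each level has one gate, which we denote by $j$. Its output $v_j$ has $P^{22}$ entries equal to $P^{-11}$, and we call these the *signal coordinates*. The next gate has input $u_{j+1}=v_j$.

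Each owner $i$ of gate $j$ has private mask coordinates in $B_j$. They form groups $h=1,\dots,k$ of $P^2$ coordinates each, and $s_{j,i}$ equals $P^{-3}\Lambda^{-h}$ on group $h$. Then $\|s_{j,i}\|^2\le P^{-3}\le a^2$. The construction uses at most $P(P^{22}+P^4)\le d$ primal coordinates.

Let $t_j$ be the first phase in which gate $j$ fires. By (Z) and Lemma B.1, the first firing of gate $j+1$ requires a feasible query, made by one of its owners, with
$$\langle v_j,x\rangle>2aq^j.\tag{5}$$
Until then, nonzero entries in $B_j$ originate only at the owners of gate $j$ and travel one edge per round. Therefore $t_{j+1}\ge t_j+\rho$.

We show that, given the history through a finite phase $t_j$,
$$\Pr(t_{j+1}\ge t_j+k+1)\ge1-2P^{-2}.\tag{6}$$
This is immediate if $k=0$. Assume $k\ge1$, so that $2^{b-1}\le P$.

### C.2 A good event for the rounding variables

Number the rounds after phase $t_j$ as $t=1,\dots,k$. Since $t_j$ is a stopping time, their rounding variables $U_{t,i,c}$, for node $i$ and primal coordinate $c$, are independent of the history. By (1), entry $c$ of a nonzero vector $u$ is rounded to zero exactly when
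$$1-U_{t,i,c}>2^{b-1}|u_c|/\|u\|_\infty.\tag{7}$$

Call a coordinate $c$ in group $h$ of owner $i$ *persistent* if $1-U_{t,i,c}>e^{-\gamma(h-t)}$ for all $t<h$. We have
$$-\sum_{l\ge1}\log(1-e^{-\gamma l})=\sum_{n\ge1}\frac1{n(e^{\gamma n}-1)}\le\frac1\gamma\sum_{n\ge1}\frac1{n^2}\le\log P.$$
So each mask coordinate is persistent with probability at least $1/P$, independently of the others. There are at most $P^2$ groups. With probability at least $1-P^2e^{-P}\ge1-P^{-2}$, each of them contains a persistent coordinate.

Call a signal coordinate $c$ *exposed* if $1-U_{t,i,c}\le P^{-6}$ for some node $i$ and some $t\le k$. This has probability at most $P^{-4}$. By Markov's inequality, the exposed fraction is at most $P^{-2}$ with probability at least $1-P^{-2}$.

We now assume that both events hold.

### C.3 The next gate cannot fire

A coordinate of $B_j$ is *untouched* if it has been zero in every message so far. Until gate $j+1$ fires, the following holds.

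**(I)** On the untouched coordinates of $B_j$, every vector of $S_i^x$ is a multiple of $v_j+s_{j,i}$ if node $i$ owns gate $j$, and is zero otherwise.

Indeed, messages vanish on these coordinates, and projection rescales the block. The gradient on $B_j$ is $\mu x$ plus, for an owner, a multiple of $v_j+s_{j,i}$.

We prove three statements by induction on $t=0,\dots,k$. Through phase $t_j+t$:

- persistent coordinates in groups $h>t$ are untouched;
- unexposed signal coordinates are untouched;
- gate $j+1$ has not fired.

For $t=0$ the whole block is untouched by (Z). Then (I) and (5) show that gate $j+1$ cannot fire.

In round $t\ge1$, let $u$ be the primal vector quantized by node $i$. If $u$ vanishes on the untouched coordinates, its message touches nothing new. Otherwise $i$ is an owner, and $u=\alpha(v_j+s_{j,i})$ on those coordinates for some $\alpha\ne0$. A persistent coordinate of its group $t$ is still untouched, so
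$$\|u\|_\infty\ge|\alpha|P^{-3}\Lambda^{-t}\ge|\alpha|P^{-4}.$$

For a persistent coordinate of node $i$ in a group $h>t$, the right side of (7) is at most $2^{b-1}\Lambda^{t-h}\le e^{-\gamma(h-t)}$. For an unexposed signal coordinate it is at most $P\cdot P^{-11}\cdot P^4=P^{-6}$. Both kinds are therefore rounded to zero. The untouched mask coordinates of other nodes are already zero in $u$. This proves the first two statements.

By (I), a query by an owner of gate $j+1$ now vanishes on all unexposed signal coordinates. Cauchy–Schwarz and feasibility give $\langle v_j,x\rangle\le3q^j/P\le2aq^j$. So (5) fails, which completes the induction and proves (6).

### C.4 Finishing the proof

Apply a union bound over $j=1,\dots,J$, using $J\le P$. With probability at least $1/2$,
$$t_{J+1}\ge J\max\{\rho,k+1\}.$$
Suppose a method uses fewer rounds than this. On that event, (Z) shows that all outputs vanish on the blocks above level $J$. By Lemma B.1, the method is not $\epsilon$-accurate.

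The theorem follows from (3), from $a=20/(\kappa_f-1)$, and from
$$k+1>\frac{\log P}{b-1+2/\log P},\qquad \log P\ge\frac{\log d}{48}.\qquad∎$$

## D Proofs for the General Fixed-Point Setting

### D.1 Few grid vectors reach few scales

Let $\Lambda\ge2$ be an integer. Let $I_1,\dots,I_\ell$ be disjoint sets of coordinates with $|I_i|=\Lambda^{2i}$, and put $p_i=\Lambda^{-i}\mathbf 1_{I_i}$. These vectors are orthonormal.

**Lemma D.1.** *Let $\mathcal E$ be spanned by at most $\nu$ integer vectors with entries in $[-2^{b-1},2^{b-1}]$. Let $\zeta\in(0,1)$ and $\Lambda\ge2^{b+4}\nu^2/\zeta^2$. Then fewer than $2\nu$ indices $i$ admit a unit vector $e\in\mathcal E$ with $\langle p_i,e\rangle>\zeta$.*

*Proof.* Select a basis from the spanning vectors, and let it form the columns of a matrix $Z$ with rows $Z_c$. Define the norm $\|u\|_*^2=u^\top(Z^\top Z)^{-1}u$. Then $\sum_c\|Z_c\|_*^2\le\nu$, and $|e_c|\le\|Z_c\|_*$ for every unit vector $e\in\mathcal E$.

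An index as in the statement satisfies $\zeta<\Lambda^{-i}\sum_{c\in I_i}\|Z_c\|_*$. Rows of norm below $\zeta\Lambda^{-i}/2$ contribute at most $\zeta/2$ to the right side. So do rows of norm above $2\nu\Lambda^{-i}/\zeta$. Hence some row has norm between these two values.

Suppose there are $2\nu$ such indices, and choose one such row for each. In increasing order, their norms grow by factors of at least $\Lambda\zeta^2/(4\nu)\ge M:=2^{b+2}\nu$.

The $M^{2\nu}$ combinations of these rows with coefficients in $\{0,\dots,M-1\}$ are distinct, because the largest term of any difference outweighs all the others. However, they are integer vectors with at most $\nu$ entries, each of magnitude at most $2^b\nu(M-1)$. There are at most $(2^{b+1}\nu M)^\nu<M^{2\nu}$ such vectors, a contradiction. ∎

### D.2 Proof of Theorem 5.1

For a small absolute constant $c'>0$, put
$$k=\Big\lfloor\frac{c'\log d}{m(b+\log(\kappa_f\log d))}\Big\rfloor .$$
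By (3), it suffices to show that $J(k+1)/8$ rounds are needed. If $k=0$, take one gate per level, one-dimensional blocks and no masks. Consecutive gates have different owners, so each level costs a round. Assume from now on that $k\ge1$.

**The problem.** Set
$$\nu=mk,\quad\ell=32\nu,\quad\zeta=\frac{a^2}{5\sqrt\ell},\quad\Lambda=\Big\lceil\frac{2^{b+4}\nu^2}{\zeta^2}\Big\rceil,\quad h=\Big\lceil\log_2\frac2a\Big\rceil,\quad v=\frac1{\sqrt\ell}\sum_{i=1}^\ell p_i .$$
For $\mathcal E$ as in Lemma D.1 and a unit vector $e\in\mathcal E$, we have $\langle v,e\rangle\le\sqrt{2\nu/\ell}+\zeta\sqrt\ell\le1/2$. Therefore
$$\operatorname{dist}(v,\mathcal E)\ge1/2.\tag{8}$$

Divide the levels into periods of $h+1$ levels, truncating the last period at level $K$. The gates of one period form a complete $\ell$-ary tree of depth $h$.

Each block consists of copies $0,\dots,\ell$ of $I_1\cup\dots\cup I_\ell$. A gate's output is $v$, placed on copy $0$ of its block. Its $i$th child has input $p_i$ on that copy. The child's mask, common to all its owners, is $av$ on copy $i$ of the parent's block. The root of each later period has no mask, and its input is $V_j$, where $j$ is the preceding level.

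The requirements of Appendix B hold. The dimension used is at most $2K\ell^h(\ell+1)\Lambda^{2\ell}$, whose logarithm is $\log K+O(\nu(b+\log\kappa_f+\log\nu))$. This is at most $\log d$ when $c'$ is small.

Fix a complete period, and consider the time before the next root fires. By the argument for (Z), the blocks and dual coordinates of a gate's subtree vanish until that gate fires. So does the copy that carries its mask.

**Few children fire quickly.** Let a non-leaf gate $w$ first fire in phase $t_w$. Call a child *fast* if it first fires by phase $t_w+k$ and before the next root.

Messages up to round $t_w$ vanish on $B_w$. Let $\mathcal E$ be the span of the restrictions to $B_w$ of the at most $\nu$ primal messages of the next $k$ rounds.

Suppose child $i$ is fast, and consider the query that first fires it. Restrict the query to $B_w$ and divide by the radius of the block. The resulting vector $x$ has $\|x\|\le1$. Lemma B.1 gives $\langle p_i,x\rangle>2a/(3\sqrt\ell)$. The querying node does not own $w$, so
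$$x=e+\sum_{i'}\alpha_{i'}(p_{i'}-s_{i'}),\qquad e\in\mathcal E,$$
where $i'$ ranges over the children fired earlier and $s_{i'}$ is the mask of child $i'$.

Applying (8) on copy $i'$ shows that $x$ has norm at least $a|\alpha_{i'}|/2$ there. Hence $\sum_{i'}\alpha_{i'}^2\le4/a^2$. The restriction $e^0$ of $e$ to copy $0$ therefore has norm at most $1+2/a\le3/a$. Since $\langle p_i,e^0\rangle=\langle p_i,x\rangle$, we get $\langle p_i,e^0\rangle>\zeta\|e^0\|$.

By Lemma D.1, applied on copy $0$, fewer than $2\nu=\ell/16$ children of $w$ are fast.

**Each period is slow.** The fraction of leaves whose path from the root has at least $h/2$ fast steps is at most $2^h16^{-h/2}=2^{-h}\le a/2$.

Let $j$ be the level of the leaves. If a fraction $\phi$ of them have fired, every feasible query has $\langle V_j,x\rangle\le3q^j\phi$. The next root needs $\langle V_j,x\rangle>2aq^j$, and hence $\phi>2a/3$. Some fired leaf then has more than $h/2$ steps that are not fast, and each of these takes at least $k+1$ rounds.

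So each complete period takes at least $(k+1)h/2$ rounds. By (3) and $\kappa_f\ge C$, we have $J\ge h+1$. By (Z), all blocks above level $J$ vanish before phase
$$\Big\lfloor\frac J{h+1}\Big\rfloor\frac{(k+1)h}2\ge\frac{J(k+1)}8 .$$
This holds for every outcome of the method's randomness. Lemma B.1 completes the proof. ∎

### D.3 Proof of Theorem 5.2

**Lemma D.2.** *Let $H=n2^{n-1}$. There are real weights $(\alpha_\xi)_{\xi\in\{\pm1\}^n}$ and functions $\phi_1,\dots,\phi_H:\{\pm1\}^n\to\{0,\pm1\}$ such that $\sum_\xi\alpha_\xi\phi_t(\xi)\in[2^t,2^{t+1}]$ for every $t$.*

*Proof.* List the nonempty subsets $A_1,A_2,\dots$ of $\{1,\dots,n\}$ in nondecreasing order of size. Put $H_l=\sum_{l'\le l}|A_{l'}|$, so that the last $H_l$ equals $H$. Define
$$\beta_{A_l}=2^{H_l},\qquad\chi_A(\xi)=\prod_{i\in A}\xi_i,\qquad\alpha_\xi=2^{-n}\sum_l\beta_{A_l}\chi_{A_l}(\xi).$$

For $H_{l-1}<t\le H_l$, choose $A'\subsetneq A_l$ of size $H_l-t$. Set $\phi_t=\chi_{A_l}\prod_{i\in A'}\frac{1+\xi_i}2$. Orthogonality of the characters gives
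$$\sum_\xi\alpha_\xi\phi_t(\xi)=2^{t-H_l}\sum_{A\subseteq A'}\beta_{A_l\setminus A}.$$
The term with $A=\emptyset$ is $2^{H_l}$. The other terms are distinct smaller powers of two, so they sum to less than $2^{H_l}$. ∎

Take the least $n$ with $4^H\ge16d$. Then $2^n=O(\log d/\log\log d)$.

Given a nonzero $u\in\mathbb R^d$, rescale it so that $\|u\|_\infty=2^{H+2}$. For each $\xi$, send one ternary vector. Its entry $c$ is $\operatorname{sign}(u_c)\phi_t(\xi)$ if $|u_c|\in(2^{t+1},2^{t+2}]$ with $1\le t\le H$, and zero if $|u_c|\le4$.

Let $\hat u$ be the combination of these messages with weights $\alpha_\xi$. By Lemma D.2, $\hat u_c/u_c\in[1/4,1]$ whenever $|u_c|>4$. Hence
$$\|u-\hat u\|^2\le\tfrac9{16}\|u\|^2+16d\le\tfrac58\|u\|^2 .$$

Three applications to successive residuals give a version of SEND with $\theta=1/2$ in the Euclidean norm, using $3\cdot2^n$ rounds. Its messages can be rebroadcast exactly. The proof of Lemma A.2 now works in the Euclidean norm, without the factor $\sqrt{2d}$, so $N=O(D+\log\kappa_f)$ suffices. The rest of Appendix A is unchanged. ∎
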